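# On the Smallest Coordination Games in Which Fictitious Play Fails to Converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fictitious play approaches the set of Nash equilibria in every two-person coordination game with at most three strategies per player, with no restriction on payoffs or tie-breaking. With four strategies it fails in an open set of coordination games. For any η > 0, these games can be chosen so that it fails after every sufficiently long history in which all strategies have frequency at least η. We also confirm a conjecture of Foster and Young: in their merry-go-round game, fictitious play with large samples and rare trembles fails to converge with positive probability.

---

Fictitious play approaches equilibrium in zero-sum games (Robinson, 1951), in games with identical interests (Monderer and Shapley, 1996), and in nondegenerate 2 × n games (Berger, 2005), but it can cycle in 3 × 3 games (Shapley, 1964). Foster and Young (1996) showed that it can cycle even in a coordination game, where a single success would be repeated forever. Their doctrines game has eight strategies and depends on exact payoffs. Their merry-go-round game has an odd number of strategies, at least seven, and its cycle is entered through a specially prepared history. They conjectured that sampling and trembles do not restore convergence in that game.

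These examples might suggest that failure requires many strategies and a contrived start. It requires neither. Theorem 1 gives an open set of 4 × 4 coordination games in which fictitious play fails from all long histories outside an arbitrarily thin neighborhood of the boundary. Theorem 2 shows that four is the least possible size. Theorem 3 proves the conjecture when the noise is small.

The closest convergence results that we know concern coordination games with zero payoffs off the diagonal (Sela and Herreiner, 1999), 3 × 3 games with strategic complementarities (Hahn, 1999), and alternating play in nondegenerate ordinal potential games (Berger, 2007). Wu, Mu and Yang (2024) treat continuous-time play in 3 × 3 games where no belief makes either player indifferent among all three strategies. Theorem 2 needs none of these assumptions. It also covers degenerate payoffs, which outside coordination games can destroy convergence even in the 2 × 2 case (Monderer and Sela, 1996). On the negative side, Viossat (2012) obtains nonconvergence from almost all initial conditions for single-population dynamics in games with a unique equilibrium. This cannot happen in a coordination game, since each strict equilibrium attracts a neighborhood.

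Let $a(i,j)$ be Row's payoff, and $b(i,j)$ Column's payoff, from *own* strategy $i$ against the opponent's strategy $j$. An $n\times n$ game is a *coordination game* if, under some numbering of each player's strategies, $a(j,j)>a(i,j)$ and $b(j,j)>b(i,j)$ whenever $i\ne j$.

Let $P_i(t)$ and $Q_i(t)$ count the uses of strategy $i$ by Row and by Column up to time $t$. The *beliefs* are $(P(t)/t,\,Q(t)/t)$, and the *scores* are

$$U_i=\sum_j a(i,j)Q_j,\qquad V_i=\sum_j b(i,j)P_j .$$

The *gap* of a pair of beliefs is the most that either player could gain by deviating from it. It is zero exactly at the Nash equilibria.

A sequence of plays is *fictitious play from time $T$* if in each later period both players choose best replies to the current beliefs, breaking ties in any way. The game has the *fictitious play property* if, for all such sequences, all limit points of the beliefs are equilibria. More generally, call a sequence *ε-faithful from $T$* if, for every $t\ge T$, at most $\varepsilon t$ of the periods $T+1,\dots,t$ contain a choice that is not an ε-best reply.

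We pass to continuous time in the usual way (see Benaïm, Hofbauer and Sorin, 2005). A *path* is a pair $(P(t),Q(t))$ of nonnegative, nondecreasing vector functions, each with coordinate sum $t$, such that $P_i$ is constant on every open interval where $U_i$ is not maximal, and likewise for $Q_i$ and $V_i$.

Take sequences that are $\varepsilon_\nu$-faithful from $T_\nu$, where $\varepsilon_\nu\to0$ and $T_\nu\to\infty$. After linear interpolation, the rescaled counts $(P(T_\nu t),Q(T_\nu t))/T_\nu$ have 1-Lipschitz coordinates, so a subsequence converges locally uniformly. The limit is a path on $[1,\infty)$, because a strategy that is strictly inferior on a compact interval is eventually not an $\varepsilon_\nu$-best reply there. If we rescale a single sequence of $\varepsilon_t$-best replies with $\varepsilon_t\to0$, the same reasoning gives a path on $[0,\infty)$.

## 2. The chairmanship game

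Two partners meet every week to run their firm. Each can assume the chair (A), sit on the back bench (B), campaign for a new charter (C), or defer to the other (D). The payoffs are in Table 1, where $N$, $M$ and $L$ are large numbers, to be chosen in that order.

| | A | B | C | D |
|---|---|---|---|---|
| **A** | 9, 9 | −1, 0 | −5, 2N | 15M, 2N+1 |
| **B** | 0, −1 | 0, 0 | 0, −3N | 0, −L |
| **C** | 2N, −5 | −3N, 0 | 1, 1 | −(2N+3)M, −L |
| **D** | 2N+1, 1 | −L, 0 | −L, 0 | −L, −L |

Table 1. The chairmanship game.

The pairs (A,D), (B,B), (C,C) and (D,A) are strict equilibria, so this is a coordination game.

A back-bencher who has watched the other partner in the chair for long enough starts a campaign. The campaign drives the chairman to the back bench. Campaigning against a back-bencher is ruinous, so the campaigner takes the vacant chair, and the story repeats with the roles exchanged. Nobody defers, since misplaced deference costs too much. For large $N$, successive stages eventually have lengths roughly in these proportions:

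| Stage | (B,C) | (B,A) | (C,A) | (C,B) | (A,B) | (A,C) | (B,C) | … |
|---|---|---|---|---|---|---|---|---|
| Length | 24 | 10 | 54 | 36 | 15 | 81 | 54 | … |

**Theorem 1.** *Let $n\ge4$ and $0<\eta<1/n$. There are $\varepsilon>0$ and a nonempty open set of $n\times n$ coordination games with the following property. Suppose that at some time $T\ge1/\varepsilon$ each strategy of each player has frequency at least $\eta$, and that play is ε-faithful from $T$. Then the gap is at least ε at all later times, and the beliefs do not converge. In particular, none of these games has the fictitious play property.*

**Proof.** We first reduce the problem to paths. The lemma below is a version of the familiar fact that attractors survive small perturbations (compare Benaïm and Hirsch, 1999, and Benaïm, Hofbauer and Sorin, 2005).

**Lemma 1.** *In a game $G$, let $W$ be a relatively open set of belief pairs and let $\gamma\in W$. Suppose that along every path starting in $W$ at time 1, the beliefs are never an equilibrium and have $\gamma$ as a limit point. Then for each compact $K\subset W$ the following holds for all small $\varepsilon>0$, in every game with payoffs within ε of those of $G$. If a sequence has beliefs in $K$ at a time $T\ge 1/\varepsilon$ and is ε-faithful from $T$, then its gap stays at least ε and its beliefs do not converge.*

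**Proof.** Enlarge $K$ within $W$ so that it is a neighborhood of $\gamma$. We claim that for some $\varepsilon_0>0$, every sequence in $G$ that is in $K$ at $T\ge1/\varepsilon_0$ and is $\varepsilon_0$-faithful from $T$ returns to $K$ later, with gap at least $\varepsilon_0$ in the meantime.

If not, take counterexamples with $\varepsilon_0\to0$ and pass to a limit path. It starts in $K$, it is in the relative interior of $K$ at some time $\Lambda>1$, and its gap has a positive minimum on $[1,\Lambda]$. Uniform convergence gives a contradiction. Faithfulness from $T$ implies faithfulness from every later time, so the claim can be applied repeatedly, and the gap stays at least $\varepsilon_0$ forever.

Now let $\varepsilon\le\varepsilon_0/3$. An ε-best reply in the nearby game is a $3\varepsilon$-best reply in $G$, so the gap in the nearby game stays at least $\varepsilon_0-2\varepsilon\ge\varepsilon$. If the beliefs converged, the strategies that are not ε-best replies to the limit would have total frequency at most ε for each player. The limit would then have gap $O(\varepsilon)$, which is impossible for small ε. This proves Lemma 1.

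If $n>4$, add strategies to Table 1. Each new strategy pays 1 against itself and $-L$ against everything else, and A, B, C, D pay 0 against it. The result is still a coordination game.

For the moment, let the players choose only among A, B and C, although other strategies may occur in the initial beliefs. The game on these three strategies is symmetric. List scores in the order A, B, C. A path is in *position* $(x,y,v)$ if Row's scores are $(0,0,-2Nx)$ and Column's are $(v,0,2Ny)$. Starting there, consider three stages:

| Stage | Length | Row's final scores | Column's final scores |
|---|---|---|---|
| (B,C) | $t_1=(2Ny-v)/(3N-1)$ | $(-5t_1,\,0,\,t_1-2Nx)$ | $(v-t_1,\,0,\,v-t_1)$ |
| (B,A) | $t_2=x-t_1/(2N)$ | $(9t_2-5t_1,\,0,\,0)$ | $(v-t_1-t_2,\,0,\,v-t_1-3Nt_2)$ |
| (C,A) | $t_3=(v-t_1-t_2)/5$ | $(v',\,0,\,2Ny')$ | $(0,\,0,\,-2Nx')$ |

Here

$$x'=\frac{3Nt_2+t_1-t_3-v}{2N},\qquad y'=t_3,\qquad v'=9t_2+9t_3-5t_1 .$$

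Suppose that

$$t_1,\ t_2,\ t_3,\ x'>0\qquad\text{and}\qquad 9t_2<5t_1. \tag{1}$$

Then the listed strategies are the unique best replies inside each stage. At each switch just one player is indifferent, between two strategies, and the opponent's choice breaks the tie in favor of the new one. So the path must follow these stages. It ends in position $F_N(x,y,v)=(x',y',v')$ with the roles exchanged.

The map $F_N$ is linear. The spectral analysis of such return maps is standard; see Krishna and Sjöström (1998) and Biggar and Papadimitriou (2026). As $N\to\infty$, we have $t_1\to2y/3$, $t_2\to x$ and $x'\to3x/2$. The limiting map has the following eigenvectors:

| Eigenvector | $(t_1,t_2,t_3)$ | Eigenvalue |
|---|---|---|
| $f_1=(5,18,152)$ | $(12,5,27)$ | $3/2$ |
| $f_2=(0,3,17)$ | $(2,0,3)$ | $1$ |
| $f_3=(0,3,12)$ | $(2,0,2)$ | $2/3$ |

Define the cone

$$\mathcal C=\{\sigma(f_1+\alpha f_2+\beta f_3):\ \sigma>0,\ |\alpha|+|\beta|\le4/3\}.$$

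The limiting map sends $\mathcal C$ into its interior. On the compact base $\sigma=1$ the limiting values satisfy $t_1\ge28/3$, $t_2=5$, $t_3\ge23$ and $x'=15/2$, so (1) holds. By continuity we can fix $N\ge5$ so large that:

- (1) holds on $\mathcal C$, and $F_N$ sends $\mathcal C$ into its interior;
- $F_N$ has a simple, strictly dominant eigenvalue $\lambda>1$, with an eigenvector $f$ interior to $\mathcal C$;
- every point of $\mathcal C$ has a positive component along $f$.

A path that reaches a position in $\mathcal C$ therefore runs through the six stages forever, and its $j$th position is asymptotic to a positive multiple of $\lambda^jf$. Summing the stage lengths, we find that its beliefs at the midpoints of the (A,C) stages converge to a point $\gamma$ that does not depend on the path. At $\gamma$, each of A, B, C has positive frequency for both players. Let $2\zeta$ be the least of these six frequencies.

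Next we find many ways into the cycle. Given any scores, put $\tau=U_A/5$ and define their *target* to be

$$\Big(-\frac{U_C+\tau}{2N},\ \ \frac{V_C}{2N}+\tau,\ \ V_A+9\tau\Big).$$

Let $O$ be the open set of beliefs at which $U_A>0$, $V_C>\max(V_A,0)$, and the target is interior to $\mathcal C$. From $O$, a path plays (A,C) for time $\tau$ and arrives at its target position. Note that $\gamma\in O$.

Let $W_0$ be the set where all frequencies exceed $\eta/2$. Start a path in $W_0$, and let $q$ be Column's initial frequency of D. On any bounded time interval,

$$U_A=15Mq+O(1),\qquad U_C=-(2N+3)Mq+O(1),\qquad V_A,\,V_C=O(1),$$

with constants independent of $M$, $L$ and the starting point. For large $M$, Row plays A throughout the interval. Meanwhile $V_C$ gains on $V_A$ and $V_B$ at rate at least $2N-9$. After a fixed length of time, then, $V_C>\max(V_A,0)$, and the target is

$$Mq\,(1,3,27)+O(1)=\tfrac15Mq\,(f_1-f_2)+O(1).$$

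Since $f_1-f_2$ is interior to $\mathcal C$, we can fix $M$ so that every path from $W_0$ is in $O$ by that time.

Let $W$ be the union of $W_0$ and the part of $O$ where both players' frequencies of A, B, C exceed $\zeta$. Every path from $W$ has $\gamma\in W$ as a limit point. Its beliefs are never an equilibrium, because Row has used all of A, B, C and at most two of them are best replies.

It remains to lift the restriction to A, B, C. A path from $W$ reaches a position in $\mathcal C$ within a bounded time. Because the base of $\mathcal C$ is compact, each player uses B for at least a fixed fraction of every six-stage circuit. Each circuit lasts at most a fixed multiple of the time already elapsed, since the scores of A, B, C are $O(t)$. Hence both players' frequencies of B stay above some $\kappa>0$ that is independent of $L$ and of the path.

Choose $L>(2N+1)/\kappa$. Then every strategy other than A, B, C has a negative score at all times, whereas B has score zero. There can be no first time at which such a strategy becomes a best reply, so the restriction changes nothing.

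Now apply Lemma 1, taking $K$ to be the set where all frequencies are at least $\eta$. For $\varepsilon<1/2$ the nearby games are coordination games. This proves Theorem 1. ∎

## 3. Games with three strategies

The chairmanship cycle uses only three strategies for each player, and two of its three diagonal cells are already strict equilibria. One could hope to make the third an equilibrium as well and dispense with D. One could also try exact payoff ties, as in the doctrines game. Neither approach can succeed.

**Theorem 2.** *In a coordination game with at most three strategies per player, suppose that the choices in period $t$ are $\varepsilon_t$-best replies, where $\varepsilon_t\to0$. Then every limit point of the beliefs is a Nash equilibrium. In particular, the game has the fictitious play property.*

Alternating moves and priors of finite weight are covered, since they amount to errors of order $1/t$.

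**Proof.** Each limit point of the beliefs is the value at time 1 of a limit path on $[0,\infty)$. It suffices to show that the beliefs on every limit path are in equilibrium at all positive times. All scores on such a path start at zero.

Take three strategies; the case of two is settled along the way. Below, $i,j,k$ denote distinct strategies. Let $I(t)$ and $J(t)$ be Row's and Column's sets of best replies. A *$k$-phase* of a player is a maximal open interval on which $k$ is the only best reply.

Call $\{i,j\}$ *closed* for a player if some mixture of $i$ and $j$ earns strictly more than $k$ against both $i$ and $j$. This is a one-player form of the notion of Basu and Weibull (1991). Let $e_i$ be the belief concentrated on $i$.

**Lemma 2.** *If $\{1,3\}$ is not closed for Row, then*

$$a(2,1)>a(3,1)\qquad\text{and}\qquad a(2,3)>a(1,3). \tag{2}$$

*Moreover, 2 is a best reply to some belief $z$ with $z_2=0$, and there is no belief other than $z$ to which 1 and 3 are both best replies.*

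**Proof.** By the minimax theorem, 2 is a best reply to some $z$ on the edge $e_1e_3$, and $z$ cannot be a vertex. The function $U_2-U_3$ is negative at $e_3$ and nonnegative at $z$, so it is positive at $e_1$. It is positive at $e_2$ too, and hence on the whole triangle $e_1e_2z$ except perhaps at $z$. The same holds for $U_2-U_1$ on the triangle $e_3e_2z$. This proves Lemma 2.

Say that a path is *trapped* at a given time if $I=J=\{i\}$. Say so also if a pair $\{i,j\}$ is closed for both players, by mixtures $\mu$ and $\mu'$, and $\mu\cdot U>U_k$ and $\mu'\cdot V>V_k$.

If a limit path is ever trapped, the actual sequence is eventually confined to $\{i\}$ or to $\{i,j\}$, respectively. Indeed, for some $c>0$ there are arbitrarily large $t$ at which the relevant score differences all exceed $ct$. Decreasing $c$ if necessary, each period spent inside the set adds at least $c$ to each difference. Once the errors $\varepsilon_t$ stay below $c$, induction shows that nobody leaves.

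Confinement to $\{i\}$ gives convergence, so assume that $I=J=\{i\}$ occurs on no limit path. Then:

**(a)** *During a $k$-phase of one player, $k$ is never a best reply for the other.*

Otherwise the other player's score for $k$, which is gaining on the rest, would be the unique maximum a moment later.

Suppose that play is confined to a pair $\{i,j\}$ closed for both players, or that the game has only these two strategies. An $i$-phase of Row would start with $U_i=U_j$. By (a), Column would play $j$ during it, making $U_i<U_j$. Thus Row has no phases, and similarly Column has none. So $I=J=\{i,j\}$ at all positive times, and the beliefs are in equilibrium.

From now on we consider a path that is never trapped. By Lemma 2, a pair that is exactly a player's set of best replies is closed for that player. Hence:

**(b)** *$I=J=\{i,j\}$ never occurs.*

**Lemma 3.** *If (2) holds, Column has no phase throughout which $2\in I$.*

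**Proof.** Let $(s,s')$ be such a phase. By (a) it is not a 2-phase, so by symmetry take it to be a 1-phase. Then $1\notin I$ by (a), and $U_2-U_3$ is nonnegative and strictly increasing. Hence $I=\{2\}$ during the phase.

Therefore $V_1-V_2$ falls at a constant rate. It follows that $s'<\infty$ and that the phase starts with $V_1=V_3$. Since $V_1-V_3$ is affine and positive during the phase, it is positive at $s'$. So $J(s')=\{1,2\}$, while $I(s')$ is $\{2\}$ or $\{1,2\}$. This contradicts (a) or (b), and proves Lemma 3.

*Case 1: some pair is not closed for some player.* Say that $\{1,3\}$ is not closed for Row.

By Lemma 2, a 1-phase of Row would start with $U_1=U_2$. By (a), Column would use only 2 and 3 during it, and both choices lower $U_1-U_2$. So Row has no 1-phase, and likewise no 3-phase. Since $I\neq\{1,3\}$, we have $2\in I$ at all times. By Lemma 3, Column has no phases.

If $J=\{1,2\}$ at some time, it follows that $J=\{1,2\}$ on an open interval. There $U_2-U_3$ is nonnegative and strictly increasing, so $I$ is $\{2\}$ or $\{1,2\}$, contrary to (a) or (b). Similarly $J\ne\{2,3\}$. Thus $V_1=V_3\ge V_2$ at all times.

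Exactly one belief $y$ on the union of the edges $e_1e_2$ and $e_2e_3$ makes Column indifferent between 1 and 3. Let $s=\sup\{t\ge0:1,3\in I(t)\}$. For almost every $t>s$ the derivative of $P$ lies in this union, so it equals $y$. Hence, for $t>s$,

$$P(t)=P(s)+(t-s)y\qquad\text{and}\qquad \operatorname{supp}y\subset I(t). \tag{3}$$

If $s=0$, Row's frequencies are always $y$ and Column uses only best replies to $y$. By (3) the beliefs are in equilibrium.

If $s>0$, Lemma 2 shows that Row is indifferent among all three strategies at $z$. Then $z$ is the only belief on $e_1e_3$ to which 2 is a best reply. So $1,3\in I(t)$ holds exactly when $Q_2(t)=0$. Up to time $s$, therefore, Row is completely indifferent and Column has used only 1 and 3, which are best replies. These beliefs are in equilibrium.

Suppose finally that $0<s<\infty$. Then $Q_2$ starts to grow at $s$, so $V_1-V_2$ has infinitely many zeros after $s$. By (3) it is affine there, so it vanishes identically. Thus both $P(s)/s$ and $y$ make Column completely indifferent. Only one belief can do this: otherwise the linear forms $V_1-V_2$ and $V_1-V_3$ would be proportional, and at most two strategies could ever be unique best replies. Hence $P(t)=ty$ for $t>s$, and (3) again gives equilibrium.

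*Case 2: every pair is closed for both players.* We show that $I=J=\{1,2,3\}$ at all times, which implies equilibrium. Suppose not, and let $(s_0,s_1)$ be a maximal open interval on which this fails. Three facts hold there, for either player.

**(c)** *$I\ne\{1,2,3\}$.* Otherwise $J$ is $\{i\}$ or $\{i,j\}$. Column's next choices then make $i$ Row's unique best reply, or make $\mu\cdot U>U_k$. Either way the path is trapped.

**(d)** *If $I=\{i,k\}$, then $j\in J$.* The case $J=\{i,k\}$ is excluded by (b). If $J$ is $\{i\}$ or $\{k\}$, the path is trapped a moment later.

**(e)** *In every interval $(s_0,s)$, each strategy belongs to $I$ at some time.* If $k$ does not, then Row avoids $k$, so $\mu'\cdot V>V_k$ on the interval. Then Column avoids $k$, so $\mu\cdot U>U_k$, and the path is trapped.

Call a two-element set of best replies a *tie*. By (c), (e) and connectedness, each player passes through at least two different ties in every interval $(s_0,s)$. Passing from one tie to another requires a phase.

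By (a), a $k$-phase of Row can start from the tie $\{i,k\}$ only if $a(k,j)>a(i,j)$. This is a form of the improvement principle of Monderer and Sela (1997). So each tie leads into at most one kind of phase, and it determines the next different tie.

By continuity, the tie changes only finitely often on compact subintervals of $(s_0,s_1)$. The list of a player's successive different ties is therefore infinite to the left, and each term determines the next. As there are only three ties, the list has period two or three.

Suppose that Row's list has period two, say with ties $\{1,2\}$ and $\{2,3\}$. Both must lead into 2-phases, so (2) holds and $2\in I$ throughout $(s_0,s_1)$. By Lemma 3, Column has no phase there, a contradiction. The same applies to Column's list, so both have period three.

Number the strategies modulo 3 so that Row's phases occur in increasing order. Then, for every $k$,

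$$a(k,k)>a(k-1,k)>a(k+1,k). \tag{4}$$

Column's payoffs also satisfy (4). For $b(k-1,k)\neq b(k+1,k)$, because Column's list has period three. Suppose that $b(k+1,k)>b(k-1,k)$, and take a $k$-phase of Row running from $\{k-1,k\}$ to $\{k,k+1\}$. During it $V_{k-1}-V_{k+1}$ falls, and by (d) its final value is nonnegative. With (a), this means that Column plays $k-1$ throughout. Then $U_k-U_{k-1}$ falls from zero, which is absurd.

The players never tie simultaneously. By (d), and after exchanging the players if necessary, such a tie would have $I=\{k,k+1\}$ and $J=\{k-1,k+1\}$. By (4), both of Column's choices raise $U_{k+1}-U_k$. So a $(k+1)$-phase of Row begins, and $k+1$ remains in $J$, contrary to (a).

By (d) and (4), each tie is therefore crossed instantly, and the path follows the stages

$$\cdots\to(k,k+1)\to(k,k-1)\to(k+1,k-1)\to\cdots,$$

with infinitely many stages accumulating at $s_0$.

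Put $R_k=a(k,k)-a(k+1,k)$ and $R'_k=b(k,k)-b(k+1,k)$. By (4) there is $\rho<1$ such that $a(k-1,k)-a(k+1,k)\le\rho R_k$ for all $k$, and likewise for $b$ and $R'$.

A stage $(k,k+1)$ of length $x$ starts with $U_k=U_{k-1}$ and raises $U_k-U_{k-1}$ by at most $\rho R_{k+1}x$. The next stage, of length $x'$, lowers this difference by $R_{k-1}x'$ and leaves it nonnegative. Hence

$$R_{k-1}\,x'\le\rho\,R_{k+1}\,x .$$

The corresponding inequality for Column covers the other transitions. So if we weight the length of a stage $(i,j)$ by $R'_iR_j$, each weighted length is at most $\rho$ times its predecessor. Going backward toward $s_0$, the stages become arbitrarily long, although they lie in a bounded interval. This contradiction proves Theorem 2. ∎

Together, Theorems 1 and 2 show that *all $n\times n$ coordination games have the fictitious play property if and only if $n\le3$.*

## 4. Fictitious play with noise

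Kaniovski and Young (1995) proved convergence in 2 × 2 games for noisy rules of the following kind. In each period, each player draws a random sample of size $\ell$ from the opponent's entire past, with or without replacement. With probability $1-\delta$ the player chooses a best reply to the sample, and with probability $\delta$ a uniformly random strategy. The players' draws are independent.

Foster and Young (1996, Section 4) conjectured that such a rule does not converge in their merry-go-round game. In that game the strategies are the residues modulo $m=2k+1$. A player whose opponent is $d$ positions ahead receives 6 if $d=0$, receives 5 if $d=k$, receives 0 if $k+2\le d\le2k$, and receives 4 otherwise.

**Theorem 3.** *For each game below there is $\varepsilon>0$ such that the following holds for all sufficiently large $\ell$ and all sufficiently small $\delta>0$. Let $E$ be the event that the beliefs do not converge and their gap is eventually at least ε.*

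*(i) In a game from Theorem 1, the probability of $E$, given a history of length $T$ with all frequencies at least $\eta$, tends to one uniformly as $T\to\infty$.*

*(ii) In the merry-go-round game with odd $m\ge7$, the event $E$ has positive probability after every finite history.*

**Proof.** Fix $\varepsilon>0$. For large $\ell$ and small $\delta$, and after any history of length at least $\ell$, the probability that someone fails to choose an ε-best reply is at most $\varepsilon/2$. By the Azuma–Hoeffding inequality, play is then ε-faithful from $T\ge\ell$ with conditional probability at least

$$1-\sum_{t>T}e^{-\varepsilon^2t/2}.$$

With Theorem 1, this proves (i).

For (ii), it suffices to find $W$ and $\gamma$ as in Lemma 1. We can then take $K$ to be a small closed ball around $\gamma$, which trembles reach with positive probability at every sufficiently large time $T$.

We use the *chase* of Foster and Young, and show that it is attracting. In each stage one player, the mover, has the opponent $k+1$ positions ahead. At the end of the stage the mover advances one position, and the opponent becomes the mover.

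Subtract 4 from all payoffs. They become $h(0)=2$, $h(k)=1$, $h(d)=-4$ for $k+2\le d\le2k$, and $h(d)=0$ otherwise. Against an opponent at $k-l$, the advantage of position 0 over position 1 is $g_l=h(k-l)-h(k-l-1)$, and

$$g(w)=\sum_{l=0}^{2k}g_lw^l=1-2w^{k-1}+6w^k-4w^{2k-1}-w^{2k}.$$

Let $t_j$ be the length of stage $j$. Its mover is indifferent between the same two positions at the ends of stages $j$ and $j-2m$. Subtracting the two equations gives Foster and Young's recursion, in the form

$$t_j+t_{j-2m+1}=\sum_{l=0}^{2k-1}g_l\,(t_{j-2l-1}+t_{j-2l-2}). \tag{5}$$

Writing $w=r^2$, the sequence $t_j=r^{-j}$ solves (5) exactly when $r$ is a root of

$$\chi(r)=1-w^m-(r+w)\,g(w).$$

**Lemma 4.** *For $k\ge3$, $\chi$ has a simple positive root $r_0$ with $1/3<r_0^2<4/9$. All its other complex roots have larger modulus.*

**Proof.** Division gives $\chi=(1-r^2)(1-\psi)$, where

$$\psi(r)=(r+r^3+\dots+r^{2k-3})-r^{2k-1}-2r^{2k}+\sum_{l=k}^{2k-2}\big(5r^{2l+1}+4r^{2l+2}\big)+r^{4k-1}.$$

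Let $H(r)=1+r+r^2+2r^3+r^4+r^5$, and write $(1-\psi)H=1-\sum_{j\ge1}c_jr^j$. A negative term can contribute to $c_j$ only if $j\le5$ or $2k-1\le j\le2k+5$. Direct multiplication gives

$$(c_1,\dots,c_4)=(0,0,0,2),\qquad (c_{2k},\dots,c_{2k+4})=(0,3,6,9,20),\qquad c_{2k+5}\ge20 .$$

If $k=3$, then $c_5=0$. If $k\ge4$, then $c_5=2$ and $c_{2k-1}=1$.

Thus all $c_j$ are nonnegative, and two consecutive ones are positive. So $\sum c_jr^j=1$ has a unique positive root $r_0$, which is simple. By the triangle inequality, every other root has larger modulus. Since $H(r_0)>0$, this root belongs to $1-\psi$.

To locate it, note that at $w=1/3$ we have $g<1$ and $r+w<0.92<1-w^m$, so $\chi>0$. At $w=4/9$ we have $g=1+w^{k-1}(2/3-4w^k-w^{k+1})>1$ and $r+w>1$, so $\chi<0$. This proves Lemma 4.

From now on $r=r_0$. Consider the *geometric chase*, with $t_j=r^{-j}$ for all integers $j$. We check that it is a path.

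Suppose that a player occupies position 0 in stages $j-1$ and $j$. At the end of stage $j-1$, the opponent's count at $k-l$ is, in suitable units, $w^l$ for $0\le l\le2k$. With $[\,\cdot\,]$ denoting the residue modulo $m$, the score of position $i$ is

$$S(i)=w^{[-i]}+2w^{[k-i]}-4\sum_{l=k+1}^{2k-1}w^{[l-i]}.$$

Using $1/3<w<4/9$ and $k\ge3$, we obtain

$$
\begin{aligned}
S(0)&\ge1+w^k\Big(2-\frac{4w}{1-w}\Big)>\frac45,\\
S(i)&=w^{k-i}\big(2-4(w+\dots+w^{k-1})+w^{k+1}\big)<\frac13 &&(1\le i\le k),\\
S(i)&\le-4+3w<-\frac83 &&(k+1\le i\le2k-1),\\
S(2k)&\le w+2w^{k+1}<\frac35 .
\end{aligned}
$$

So position 0 is the unique best reply at that moment.

In the same units, stage $j$ adds weight $\theta=(1-w^m)/(r+w)<1.1$ at position $k+1$. Only two scores rise: position 1 gains $\theta$, and position $k+1$ gains $2\theta$ but remains negative. Since $\chi(r)=0$, we have $\theta=g(w)=S(0)-S(1)$. Hence positions 0 and 1 tie at the end of stage $j$, and all others are strictly worse.

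By self-similarity, positions $-1$ and 0 are the best replies at the start of stage $j-1$. Scores are affine within stages, so 0 is the unique best reply between these two ties. Thus the geometric chase is a path. At each switch only the mover is indifferent, and the opponent's choice forces the advance.

Let $\gamma$ be its beliefs at the midpoint of stage 0. Start at that time from other beliefs, at distance $\Delta$ from $\gamma$; paths can be rescaled, so the starting time is immaterial. Define stage lengths by the successive movers' indifference equations. These lengths depend linearly on the initial beliefs, and they satisfy (5) for $j\ge2m$. By Lemma 4 there is $\lambda_2$, with $1<\lambda_2<1/r$, such that

$$t_j=c\,r^{-j}+O(\Delta\lambda_2^{\,j}),\qquad c=1+O(\Delta),$$

uniformly in $j\ge1$. The counts at the end of stage $j$ therefore differ from $c$ times those of the geometric chase by $O(\Delta\lambda_2^{\,j})$.

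The strict inequalities established above have margins proportional to $r^{-j}$, so for small $\Delta$ they all continue to hold. The new chase is then the unique path from its starting point, and it has $\gamma$ as a limit point. Its beliefs are never an equilibrium, since they have full support and each player has at most two best replies. We may thus take $W$ to be a small open ball around $\gamma$. This proves Theorem 3. ∎

Unlike the merry-go-round game, the chairmanship game is not symmetric. We leave open the least size of a counterexample in which $a=b$ and the coordination equilibria lie on the diagonal.
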